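# A NECESSARY AND SUFFICIENT CONDITION FOR NORM-INDEPENDENT COINCIDENCES, AND OPTIMAL DIMENSION REDUCTION, IN MINISUM LOCATION WITH POSITIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unconstrained minisum multifacility location problem with positive weights and the same norm on all edges. A multicommodity flow condition is shown to characterize the coincidences that can be imposed without loss of optimality for every finite-dimensional norm and all positions of the fixed facilities. Imposing a maximal set of these coincidences always gives the same reduced problem. It is the unique smallest problem with the same optimal value for all norms and positions. For rational weights it can be computed in polynomial time. In contrast, testing a given set of coincidences is coNP-hard for the rectilinear plane and NP-hard for the class of all metric spaces.

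**Key words.** facility location, coincidence conditions, dimension reduction, multicommodity flows, canonical forms, polynomial time algorithms

**AMS subject classifications.** 90B85, 90C35, 90C25, 05C40

A coincidence condition uses the weights of a location problem to show that certain facilities may be placed at the same point. Increasingly strong sufficient conditions have been found [19, 11, 13, 6], leading to the flow test of Fliege [7]. Two questions lie behind this work: exactly which coincidences follow from the weights, and how far can the dimension be reduced? We answer both for positive weights, when the conclusion has to hold for all norms. The results are stated in § 1.4 and compared with earlier work in § 4.1 and § 5.3. The central step of the proofs is Theorem 3.3.

## 1. Preliminaries

For a finite set $I$, the unit vectors of $\mathbb R^I$ are denoted by $\delta_i$. The *mass* of a vector is the sum of its entries. For $J\subseteq I$ we regard $\mathbb R^J$ as a subspace of $\mathbb R^I$.

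**1.1. Graphs and Flows.** Fix a nonempty finite set $A$ of *fixed facilities*. A *network* $G=(F,E,\omega)$ is a finite simple graph with $A\subseteq F$ and weights $\omega_e>0$ $(e\in E)$. Missing edges have weight $0$. The nodes in $V:=F\setminus A$ are the *new facilities*. If several networks occur, we write $F_G$, $E_G$, and so on. An isomorphism of networks preserves the weights and fixes $A$ pointwise.

Each edge $e$ has an arbitrary orientation from $e^-$ to $e^+$, which we change when convenient. Put $\partial e:=\delta_{e^+}-\delta_{e^-}$. A vector $\varphi\in\mathbb R^E$ is a *flow*, and
$$\partial\varphi:=\sum_{e\in E}\varphi_e\,\partial e\in\mathbb R^F$$
is its vector of net inflows. The set of edges with both ends in $W\subseteq F$ is $E(W)$.

**1.2. The Problem.** A *scenario* consists of a finite-dimensional real normed space $X$ and points $x_a\in X$ $(a\in A)$. A *placement* of $G$ is a family $x=(x_v)_{v\in F}$ in $X$ extending these points. We identify it with the linear map $x:\mathbb R^F\to X$, $\delta_v\mapsto x_v$. The location problem is to minimize
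$$\Psi_G(x):=\sum_{e\in E}\omega_e\|x_{e^+}-x_{e^-}\|$$
over all placements. The minimum is attained and is denoted by $\operatorname{opt}(G)$. Two networks are *equivalent* if their optimal values agree in every scenario.

Every norm on the space $X_0\subset\mathbb R^F$ of vectors of mass $0$ defines a *simplex scenario*. Here the locations range over the hyperplane of vectors of mass $1$, which is a translate of $X_0$, and $x_a=\delta_a$ for $a\in A$.

**1.3. Safe Partitions.** A partition $\mathcal W$ of $F$ is *compatible* if each class contains at most one fixed facility. The quotient network $G/\mathcal W$ has the classes as nodes, the class of $a\in A$ being identified with $a$. For distinct classes $W,Y$ put
$$\mu_{W,Y}:=\sum_{v\in W,\ u\in Y}\omega_{vu}\,\delta_v\in\mathbb R^W .$$
The weight $\omega_{WY}$ in $G/\mathcal W$ is the mass of $\mu_{W,Y}$.

**Definition 1.1.** A compatible partition $\mathcal W$ is *safe* if in every scenario some optimal placement of $G$ is constant on each class. A network is *irreducible* if its only safe partition is the partition into singletons.

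Thus $\mathcal W$ is safe if and only if $G/\mathcal W$ is equivalent to $G$. Refinements of safe partitions are safe. A safe partition is *maximal* if no strictly coarser partition is safe. In that case $G/\mathcal W$ is irreducible.

**1.4. The Coincidence Condition.**

**Definition 1.2.** A compatible partition $\mathcal W$ is *balanced* if the following holds for each class $W$. There are a *kernel* $\kappa_W\in\mathbb R^W$ of mass $1$, equal to $\delta_a$ if $W$ contains $a\in A$, and flows $\varphi^{W,Y}\in\mathbb R^{E(W)}$ such that
$$\partial\varphi^{W,Y}=\omega_{WY}\,\kappa_W-\mu_{W,Y}\qquad(Y\in\mathcal W\setminus\{W\}),\tag{1.1a}$$
$$\sum_{Y\ne W}|\varphi^{W,Y}_f|\le\omega_f\qquad(f\in E(W)).\tag{1.1b}$$

Kernels may have negative entries. Example 4.2 shows that this is essential.

**Theorem 1.3.** *A compatible partition is safe if and only if it refines a balanced partition. For rational weights, safety can be decided in polynomial time.*

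**Theorem 1.4.** *For every network $G$ there is a network $G^*$, with node set $F^*=A\cup V^*$, that has the following properties.*

(a) *$G/\mathcal W\cong G^*$ for every maximal safe partition $\mathcal W$. For rational weights, such a partition can be computed in polynomial time.*

(b) *A network $H$ is equivalent to $G$ if and only if $H^*\cong G^*$. Every network equivalent to $G$ and not isomorphic to $G^*$ has more new facilities than $G^*$ and at least as many edges.*

(c) *There is a scenario, with a polyhedral norm and $\dim X=|F^*|-1$, in which $G^*$ has exactly one optimal placement, and the points of this placement are affinely independent. In this scenario every optimal placement of $G$ affinely spans $X$.*

By (b), introducing auxiliary facilities or changing weights cannot give a smaller equivalent network than identifying nodes does. By (c), affine substitutions cannot do better either. Indeed, if in every scenario some optimal placement consists of affine combinations of the fixed locations and $r$ further points, then $r\ge|V^*|$.

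## 2. Comparing Two Networks

**2.1. Transfers.** A *transfer* from $H$ to $G$ is a pair of linear maps $P:\mathbb R^{F_H}\to\mathbb R^{F_G}$ and $T:\mathbb R^{E_H}\to\mathbb R^{E_G}$ such that
$$P\text{ preserves mass and }P\delta_a=\delta_a\quad(a\in A),\tag{2.1a}$$
$$\partial T=P\partial,\tag{2.1b}$$
$$\sum_{e\in E_H}\omega_e|T_{fe}|\le\omega_f\quad(f\in E_G).\tag{2.1c}$$
Condition (2.1c) says that $T$ has operator norm at most $1$ with respect to the norms $\max_e|\varphi_e|/\omega_e$. Hence compositions of transfers are transfers. The transfers from $H$ to $G$ form a closed convex set.

**Theorem 2.1.** *We have $\operatorname{opt}(H)\le\operatorname{opt}(G)$ in every scenario if and only if there is a transfer $(P,T)$ from $H$ to $G$. Every such transfer satisfies $\Psi_H(xP)\le\Psi_G(x)$ for all placements $x$ of $G$.*

*Proof.* If $(P,T)$ is a transfer, then $xP$ is a placement of $H$, and
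$$\Psi_H(xP)=\sum_e\omega_e\Big\|\sum_fT_{fe}\,x\partial f\Big\|\le\sum_f\omega_f\|x\partial f\|=\Psi_G(x).$$

Suppose that there is no transfer. Then the polytope of all $\partial T$ with $T$ satisfying (2.1c) is disjoint from the affine space of all $P\partial$ with $P$ satisfying (2.1a). Separate them strictly by a linear functional, written as $M\mapsto\sum_{e\in E_H}\omega_e\langle h_e,M\delta_e\rangle$ with $h_e\in\mathbb R^{F_G}$. It has a constant value $c$ on the affine space. Computing its maximum on the polytope, we obtain
$$\sum_e\omega_e\langle h_e,P\partial e\rangle=c>\sum_{f\in E_G}\omega_f\max_e|\langle h_e,\partial f\rangle|$$
for all $P$ satisfying (2.1a).

Take the simplex scenario on $\mathbb R^{F_G}$ with the norm $\|z\|:=\max_e|\langle h_e,z\rangle|+\varepsilon\|z\|_1$. The placements of $H$ are exactly the maps $P$ satisfying (2.1a), so $\operatorname{opt}(H)\ge c$. For small $\varepsilon>0$, the placement $(\delta_v)$ of $G$ costs less than $c$. □

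**2.2. An Efficient Reduction Algorithm.** We always have $\operatorname{opt}(G/\mathcal W)\ge\operatorname{opt}(G)$. So $\mathcal W$ is safe if and only if there is a transfer from $G/\mathcal W$ to $G$. This is a linear feasibility problem with $O((|F|+|E|)^2)$ variables and constraints, whose coefficients are $0$, $\pm1$, or sums of weights.

To find a maximal safe partition, start with the singletons and examine each pair $\{u,v\}\subseteq F$ once. Merge the current classes of $u$ and $v$ if the result is compatible and safe. Suppose a safe coarsening of the final partition joined two distinct classes, containing $u$ and $v$. The partition tested for $\{u,v\}$ refines this coarsening, so it would have been accepted. Hence the final partition is maximal.

The algorithm solves at most $\binom{|F|}{2}$ linear programs. This proves the algorithmic statements of Theorems 1.3 and 1.4.

**Remark 2.2.** The test extends to mixed asymmetric gauges. Let the edges be directed and have types, with parallel edges allowed, and let a scenario supply one gauge for each type. Add to (2.1) the conditions $T\ge0$ and $T_{fe}=0$ for edges of different types. The proof of Theorem 2.1 then applies with the gauge
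$$z\mapsto\max\big(\{0\}\cup\{\langle h_e,z\rangle\mid e\text{ has type }t\}\big)+\varepsilon\|z\|_1$$
for type $t$. The structural results below are claimed only for a single norm.

## 3. Irreducible Networks

In this section $G=(F,E,\omega)$ is irreducible.

**Lemma 3.1.**

(a) *Every nonempty $U\subseteq V$ has at least three neighbours outside $U$. In particular, every node is joined to $A$ by a path.*

(b) *For every $w\in F$ there are simple paths $\pi$ from $w$ to $A\setminus\{w\}$ with values $c_\pi>0$ such that $\sum_{\pi\ni e}c_\pi\le\omega_e$ for all $e$, with equality for the edges at $w$.*

*Proof.* (a) If $U$ has one neighbour, moving $U$ onto it does not increase the cost. If it has none, we can move it onto any fixed facility. Suppose it has exactly two neighbours $z,z'$. In the graph formed by the edges meeting $U$, let $c$ be the value of a maximum $z$–$z'$ flow with capacities $\omega$. By path decomposition and the triangle inequality, these edges cost at least $c\|x_z-x_{z'}\|$. This bound is attained by moving each node of $U$ to $z$ or $z'$, according to its side of a minimum cut. Each case gives a nontrivial safe partition.

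(b) If $A=\{w\}$, then $F=\{w\}$ by (a). Otherwise, decompose a maximum flow from $w$ to $A\setminus\{w\}$ into simple paths, and let $U\ni w$ be the source side of a minimum cut. The paths saturate the cut and cross it once each. Truncating them just after the crossing shows that the edges meeting $U$ cost at least
$$\sum_{v\in U,\ u\notin U}\omega_{vu}\|x_w-x_u\|.$$
So $U$ may be moved onto $w$, and irreducibility gives $U=\{w\}$. □

**Lemma 3.2.** *Let $p_v\in\mathbb R^F$ $(v\in F)$ satisfy $p_a=\delta_a$ for $a\in A$ and $p_{e^+}-p_{e^-}\in\mathbb R\,\partial e$ for $e\in E$. Then $p_v=\delta_v$ for all $v$.*

*Proof.* Let $v\in V$ and $u\ne v$. By Lemma 3.1(a), some path from $v$ to $A$ avoids $u$. Summing along it shows that $p_v$ has mass $1$ and entry $0$ at $u$. □

The next theorem says that if no coincidence can be imposed, then no nontrivial affine rule for moving the facilities is guaranteed not to increase the cost.

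**Theorem 3.3.** *The only transfer from an irreducible network to itself is $(\mathrm{Id},\mathrm{Id})$.*

*Proof.* Every node is joined to $A$, so $P$ is an affine function of $T$ by (2.1a) and (2.1b). The set of transfers from $G$ to $G$ is therefore compact. It contains all powers of a given transfer $(P,T)$. The Cesàro means of these powers converge to a transfer $(\bar P,\bar T)$ with $\bar P^2=\bar P$, $P\bar P=\bar P$ and $T\bar T=\bar T$. If this transfer is the identity, so is $(P,T)$. We may thus assume that $P^2=P$.

Put $y_v:=P\delta_v$. For every placement $x$, the placement $(xy_v)_{v\in F}$ is at least as good as $x$. An equality $y_u=y_v$ with $u\neq v$ would give a nontrivial safe partition. Hence
$$\text{the points }y_v\ (v\in F)\text{ are distinct.}\tag{3.1}$$

*Step 1: parallel classes of edges.* Let $g_e:=y_{e^+}-y_{e^-}=P\partial e\ne0$. Then
$$g_e=P^2\partial e=P\partial T\delta_e=\sum_fT_{fe}\,g_f.$$
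With the Euclidean norm $|\cdot|$, this yields
$$\sum_e\omega_e|g_e|\le\sum_{e,f}\omega_e|T_{fe}|\,|g_f|\le\sum_f\omega_f|g_f|.$$
Equality holds throughout. So each $T_{fe}g_f$ is a nonnegative multiple of $g_e$, and (2.1c) is tight for every $f$.

Partition $E$ into classes $E_i$ $(i\in I)$ according to the line $\mathbb Rg_e$. Orient the edges so that the vectors $g_e$ of one class point in the same direction. Then $T\ge0$, and $T_{fe}=0$ for edges in different classes. Consequently the flow $\psi_i:=\sum_{e\in E_i}\omega_e\delta_e$ satisfies $T\psi_i=\psi_i$. For $b_i:=\partial\psi_i$ we get
$$b_i=\partial T\psi_i=P\partial\psi_i=\sum_{e\in E_i}\omega_eg_e.$$
It follows that
$$g_e=t_eb_i\quad(e\in E_i),\qquad t_e>0,\qquad\sum_{e\in E_i}\omega_et_e=1.\tag{3.2}$$
Thus $b_i$ is both the net inflow of $\psi_i$ and the common direction of the vectors $g_e$ $(e\in E_i)$. We shall use both facts repeatedly.

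Let $Z:=\{v\in F\mid y_v=\delta_v\}\supseteq A$, and let $L\subseteq\mathbb R^Z$ consist of the vectors of mass $0$. For $D\subseteq I$, let $R_D$ be the span of the $b_i$ $(i\in D)$, and let $F_D$ be the set of ends of edges in $\bigcup_{i\in D}E_i$. Note that $R_D\subseteq\mathbb R^{F_D}$. Define
$$\beta(\alpha):=\sum_{i\in I}\alpha_ib_i,\qquad\mathcal K:=\{\alpha\in\mathbb R^I\mid\beta(\alpha)\in L\}.$$
A nonzero $\alpha\in\mathcal K$ is *elementary* if every vector in $\mathcal K$ supported within the support of $\alpha$ is a multiple of $\alpha$.

*Step 2: if $\alpha$ is elementary with support $C$ and $\beta(\alpha)\ne0$, then there are distinct $z,z'\in Z$ such that*
$$\beta(\alpha)\in\mathbb R(\delta_z-\delta_{z'}),\qquad y_v\in\delta_z+R_C=\delta_{z'}+R_C\quad(v\in F_C).\tag{3.3}$$

The assumptions imply that the $b_i$ $(i\in C)$ are linearly independent and that $R_C\cap L=\mathbb R\beta(\alpha)$. Choose a linear functional $\lambda$ with $\lambda(b_i)=\operatorname{sgn}\alpha_i$ for $i\in C$. By (3.2), $\lambda(y_v)$ increases strictly in the direction of the flow $\sum_i\alpha_i\psi_i$. So this flow is acyclic. Its net inflow $\beta(\alpha)$ vanishes outside $Z$.

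Every edge carrying flow therefore lies on a flow-carrying path between two distinct nodes $z',z\in Z$. Summing the vectors $\pm g_e$ along the path gives
$$\delta_z-\delta_{z'}=y_z-y_{z'}\in R_C\cap L=\mathbb R\beta(\alpha).$$
Hence the pair $\{z,z'\}$ is the same for all these paths. Summing along subpaths gives the rest of (3.3).

*Step 3: fundamental vectors.* Call $B\subseteq I$ a *basis* if the cosets $b_i+L$ $(i\in B)$ form a basis of $(R_I+L)/L$. For $j\notin B$ there is a unique $\alpha^j\in\mathcal K$ with $\alpha^j_j=1$ and support in $B\cup\{j\}$. Every $\alpha\in\mathcal K$ satisfies
$$\alpha=\sum_{j\notin B}\alpha_j\,\alpha^j.\tag{3.4}$$
Let $\Gamma_B$ be the bipartite graph on $I$ that joins $j\notin B$ to $i\in B$ when $\alpha^j_i\ne0$. We claim:

*If $j,k\notin B$ lie in the same component of $\Gamma_B$, then $\beta(\alpha^j)$ and $\beta(\alpha^k)$ are linearly dependent.*

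Suppose not. Choose a counterexample $(B,j,k)$ and a path $j=j_0,i_1,j_1,\dots,i_r,j_r=k$ in $\Gamma_B$ with $r$ as small as possible. The path has no chords.

Assume first that $r\ge2$. By minimality, $\beta(\alpha^{j_1})$ is a multiple of both $\beta(\alpha^j)$ and $\beta(\alpha^k)$, so it is zero. Pass to the basis $(B\setminus\{i_1\})\cup\{j_1\}$. The vectors $\alpha^{j_2},\dots,\alpha^{j_r}$ vanish at $i_1$ and do not change. The vector $\alpha^j$ becomes
$$\alpha^j-\big(\alpha^j_{i_1}/\alpha^{j_1}_{i_1}\big)\,\alpha^{j_1},$$
which has the same image under $\beta$ and is nonzero at $i_2$. This is a counterexample with a shorter path. Hence $r=1$.

Let $\Pi$ be the plane spanned by $\alpha^j$ and $\alpha^k$, and let $D$ be the union of their supports. By (3.4), $\Pi=\mathcal K\cap\mathbb R^D$. Since $\beta$ is injective on $\Pi$, the $b_l$ $(l\in D)$ are linearly independent.

Partition $D$ into sets $D_1,\dots,D_m$ by putting two indices together when their coordinate functionals on $\Pi$ are proportional. The indices $j,k,i_1$ lie in different sets, so $m\ge3$. For each $s$, the vectors of $\Pi$ vanishing on $D_s$ form a line. It is spanned by an elementary vector $\gamma^s$ with support $D\setminus D_s$.

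The images $\beta(\gamma^s)$ are nonzero, pairwise nonparallel and coplanar. By Step 2, each is a multiple of a difference of two unit vectors. Three such differences must form a triangle, and the plane of a triangle contains no fourth such direction. So $m=3$, and after scaling there are $z_1,z_2,z_3\in Z$ with
$$\beta(\gamma^3)=\delta_{z_1}-\delta_{z_2},\qquad\beta(\gamma^2)=\delta_{z_1}-\delta_{z_3},\qquad\beta(\gamma^1)=\delta_{z_2}-\delta_{z_3}.$$

Write $R_s:=R_{D_s}$. The sum $R_1+R_2+R_3$ is direct. Write $\beta(\gamma^3)=u_1-u_2$ and $\beta(\gamma^2)=u_1'-u_3$ with $u_s\in R_s$ and $u_1'\in R_1$. Their difference is $\pm\beta(\gamma^1)\in R_2+R_3$, so $u_1'=u_1$. Thus we can define
$$q:=\delta_{z_1}-u_1=\delta_{z_2}-u_2=\delta_{z_3}-u_3,$$
a vector of mass $1$. Step 2, applied to $\gamma^3$ and $\gamma^2$, gives
$$y_v\in(q+R_1+R_2)\cap(q+R_1+R_3)=q+R_1\qquad(v\in F_{D_1}).$$
Also $y_{z_1}=\delta_{z_1}\in q+R_1$. The support of $q=\delta_{z_1}-u_1$ lies in $\{z_1\}\cup F_{D_1}$. So every $v$ in the support of $q$ has $y_v\in q+R_1$. In the same way $y_v\in q+R_2$, and hence $y_v=q$.

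By (3.1), the support of $q$ is a single node $v$. Then $q=\delta_v=y_v$, so $v\in Z$ and $u_1=\delta_{z_1}-\delta_v\in L$. This means that the restriction of $\gamma^3$ to $D_1$ belongs to $\mathcal K$. That is impossible, because $\gamma^3$ is elementary with support $D_1\cup D_2$. The claim is proved.

*Step 4: every $b_i$ lies in $L$.* Fix a basis $B$ and the node set $J$ of a component of $\Gamma_B$. Put
$$M:=R_J\cap\big(\mathbb R^Z+R_{I\setminus J}\big).$$
All $b_i$ have mass $0$, so each element of $M$ has the form $\beta(\alpha|_J)$ with $\alpha\in\mathcal K$. By (3.4), $\alpha|_J=\sum_{j\in J\setminus B}\alpha_j\alpha^j$. Thus $M\subseteq L$, and $\dim M\le1$ by Step 3. It suffices to show that $R_J=M$.

Suppose that $R_J\ne M$. We construct a linear projection $\Lambda$ of $R_J$ onto $M$ that annihilates some $b_i$ $(i\in J)$ and satisfies, for all scenarios and placements $x$,
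$$\sum_{i\in J}\|x\Lambda b_i\|\le\sum_{i\in J}\|xb_i\|.\tag{3.5}$$

If $M=\{0\}$, take $\Lambda=0$. Otherwise $M=\mathbb R\ell$ and $\dim R_J\ge2$. Minimize the norm $N(\lambda):=\sum_{i\in J}|\lambda(b_i)|$ over the linear functionals $\lambda$ on $R_J$ with $\lambda(\ell)=1$. Let $c$ be the minimum, and let $\lambda$ be an extreme point of the compact set of minimizers. Some $\lambda(b_i)$ vanishes. Otherwise $N$ would be linear near $\lambda$, hence locally constant on the feasible affine space, which has positive dimension.

Put $\Lambda u:=\lambda(u)\ell$. By homogeneity, $c|\lambda'(\ell)|\le N(\lambda')$ for every functional $\lambda'$. Apply this to $\lambda'=\xi\circ x$, where $\xi\in X^*$ has norm at most $1$ and $\xi(x\ell)=\|x\ell\|$. We obtain
$$\sum_{i\in J}\|x\Lambda b_i\|=c\|x\ell\|\le\sum_{i\in J}|\xi(xb_i)|\le\sum_{i\in J}\|xb_i\|,$$
which is (3.5).

Extend $\Lambda$ by the identity on $\mathbb R^Z+R_{I\setminus J}$. This is consistent, since $\Lambda$ fixes $M$. Every $y_v$ lies in the domain of the extension, because $v$ is joined to $A$. So $x'_v:=x\Lambda y_v$ defines a placement. By (3.2), (3.5) and $b_i=\sum_{e\in E_i}\omega_e\partial e$,
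$$\Psi_G(x')=\sum_{i\in I}\|x\Lambda b_i\|\le\sum_{i\in I}\|xb_i\|\le\Psi_G(x).$$
The ends of an edge in the annihilated class coincide in $x'$, whatever the scenario and $x$. This contradicts irreducibility.

*Step 5: conclusion.* Let $i\in I$. By Step 4, the unit vector $\delta_i\in\mathbb R^I$ is elementary. By Step 2, $b_i$ is parallel to $\delta_z-\delta_{z'}$ for some $z,z'\in Z$, and all $y_v$ with $v\in F_{\{i\}}$ lie on the line through $\delta_z$ and $\delta_{z'}$. Different classes give different pairs $\{z,z'\}$.

Put $U:=F_{\{i\}}\setminus\{z,z'\}$. For $v\in U$, (3.1) shows that the support of $y_v$ is exactly $\{z,z'\}$. So $v\notin A$, and all edges at $v$ belong to $E_i$. Hence $U$ has at most two outside neighbours, and $U=\emptyset$ by Lemma 3.1(a).

Each $E_i$ is therefore a single edge. Now $T\psi_i=\psi_i$ gives $T=\mathrm{Id}$. Since $T$ determines $P$, we also have $P=\mathrm{Id}$. □

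Step 1 is a finite form of Douglas's description of contractive projections on $L_1$ [5]. The reduction to $r=1$ in Step 3 is modelled on Tutte's path theorem for matroids [17].

## 4. Balanced Partitions

For a compatible partition $\mathcal W$ put $H:=G/\mathcal W$. For $e\in E_H$, let $E_e$ be the set of edges of $G$ between the classes $e^-$ and $e^+$, all oriented like $e$.

*Proof of Theorem 1.3.* Let $\mathcal W$ be balanced. Define $P\delta_W:=\kappa_W$. For an edge $e$ of $H$ from $Y$ to $W$, define
$$\omega_e\,T\delta_e:=\varphi^{W,Y}-\varphi^{Y,W}+\sum_{f\in E_e}\omega_f\delta_f.$$
The last sum has net inflow $\mu_{W,Y}-\mu_{Y,W}$. So (1.1a) gives $\partial T\delta_e=\kappa_W-\kappa_Y$, and (1.1b) gives (2.1c). By Theorem 2.1, $\mathcal W$ and all its refinements are safe.

For the converse, it suffices to show that a maximal safe partition $\mathcal W$ is balanced. Let $(P,T)$ be a transfer from $H$ to $G$. There is also a transfer $(Q,S)$ from $G$ to $H$. The map $Q$ sends each node to its class, and $S$ sends the edges in $E_e$ to $e$ and the edges inside classes to $0$. Since $H$ is irreducible, Theorem 3.3 gives $QP=\mathrm{Id}$ and $ST=\mathrm{Id}$. In particular,
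$$\omega_e=\sum_{f\in E_e}\omega_eT_{fe}\le\sum_{f\in E_e}\omega_f=\omega_e.$$
Together with (2.1c), this shows that
$$T_{fe}=\omega_f/\omega_e,\qquad T_{fe'}=0\qquad(f\in E_e,\ e'\ne e).\tag{4.1}$$

Fix a class $W$. For each class $Y$, let $q_Y$ be the restriction of $P\delta_Y$ to $W$. Put $\kappa_W:=q_W$. It has mass $1$ because $QP=\mathrm{Id}$, and it equals $\delta_a$ if $a\in W\cap A$. If $Y\ne W$ contains a fixed facility, then $q_Y=0$.

For classes $Y,Y'$ joined by an edge $e$, let $\theta^{Y,Y'}$ be the restriction to $E(W)$ of $T\delta_e$ if $e^+=Y$, and of $-T\delta_e$ otherwise. Restricting (2.1b) to $W$ and using (4.1), we get
$$\partial\theta^{Y,Y'}=q_Y-q_{Y'}\quad(Y,Y'\ne W),\qquad\partial\theta^{W,Y}=q_W-q_Y-\frac{\mu_{W,Y}}{\omega_{WY}}.$$

Apply Lemma 3.1(b) to the node $W$ of $H$. For one of its paths $\pi=(W,Y_1,\dots,Y_k)$ put
$$\theta^\pi:=\theta^{W,Y_1}+\theta^{Y_1,Y_2}+\dots+\theta^{Y_{k-1},Y_k}.$$
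The net inflows telescope and $q_{Y_k}=0$, so $\partial\theta^\pi=\kappa_W-\mu_{W,Y_1}/\omega_{WY_1}$. Let $\varphi^{W,Y}$ be the sum of $c_\pi\theta^\pi$ over the paths with $Y_1=Y$. The values of these paths add up to $\omega_{WY}$, which gives (1.1a). Finally, for $f\in E(W)$,
$$\sum_Y|\varphi^{W,Y}_f|\le\sum_\pi c_\pi\sum_{e\in\pi}|T_{fe}|\le\sum_e\omega_e|T_{fe}|\le\omega_f.\qquad\square$$

**Example 4.1.** Let $V=\{u,v\}$, and consider the partition whose only nontrivial class is $V$. With $\kappa_V=t\delta_u+(1-t)\delta_v$, we see that it is balanced if and only if
$$\min_{t\in\mathbb R}\ \sum_{a\in A}|t\,\omega_{va}-(1-t)\,\omega_{ua}|\le\omega_{uv}.$$
Suppose that $|A|=3$ and that the weights from $u$ and $v$ to $A$ are $(4,4,4)$ and $(5,4,3)$. Taking $t=1/2$ shows that $\omega_{uv}\ge1$ suffices. The flow test of [7] finds no coincidence unless $\omega_{uv}\ge12$.

**Example 4.2.** Let $A=\{a_1,a_2,a_3\}$ and $V=\{v,s_1,s_2,s_3\}$. Take the edges $vs_i$ and $s_ia_k$ $(i\ne k)$, all of weight $1$. The kernel
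$$\kappa_V=\tfrac12(\delta_{s_1}+\delta_{s_2}+\delta_{s_3}-\delta_v)$$
satisfies $2\kappa_V-\mu_{V,\{a_k\}}=\delta_{s_k}-\delta_v$. This demand is routed on the edge $vs_k$. So all four new facilities may be identified in every normed space.

They may not be identified in every metric space. Take the node set as the space, with the shortest path metric for length $1$ on the edges $vs_i$ and length $2$ on the others. Placing each node at itself costs $15$. Placing all of $V$ at $v$, $s_i$ or $a_i$ costs $18$, $16$ or $16$, respectively.

It follows that the negative entry cannot be avoided. Suppose a balanced partition had a class $W\supseteq V$ with $\kappa_W\ge0$. The other classes are single fixed facilities $a$. In any metric space, pair (1.1a) with the function $w\mapsto d(x_w,x_a)$, sum over $a\notin W$, and use (1.1b). This shows that moving $W$ to a member drawn with probabilities $\kappa_W$ does not increase the expected cost, contrary to the computation above.

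**4.1. Former Results: Attraction Trees and Flows.** Consider a partition with one nontrivial class $W$, and require $\kappa_W=\delta_k$ for a node $k$. All commodities in (1.1) then share the endpoint $k$. By summation and path decomposition, (1.1) is equivalent to a single flow from $k$ that saturates the edges leaving $W$. This is Fliege's condition [7, Theorem 3.3] for a one-element kernel. He shows that his conditions include the attraction trees of Lefebvre, Michelot and Plastria [13] and the attraction set trees of [6]. The argument for Lemma 3.1(b) is this flow test. In cut form it is the isolation lemma of Dahlhaus et al. [4].

These conditions hold for arbitrary metrics. Any such condition yields safe partitions in our setting and is therefore covered by Theorem 1.3. None of them can detect the coincidence in Example 4.2. Plastria's exact conditions [15] concern a different question, the optimality of a given placement in a given scenario.

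In [7] the candidate sets are chosen heuristically, with reference to the NP-completeness of attraction tree detection [14]. The algorithm of § 2.2 needs no candidate sets. The title of the report [8] announces a polynomial time coincidence detector. We have not seen its text, and we claim no priority for the polynomial time detection of coincidences of the flow type.

## 5. Optimal Dimension Reduction

**5.1. Uniqueness.** We use the following theorem of Whitney [18]. If a bijection between the edge sets of two 3-connected simple graphs preserves cycles in both directions, then it is induced by a graph isomorphism.

**Theorem 5.1.** *Equivalent irreducible networks $G$ and $H$ are isomorphic.*

*Proof.* By Theorem 2.1, there are a transfer $(P,T)$ from $H$ to $G$ and a transfer in the opposite direction. By Theorem 3.3, they are inverse to each other. So $P$ is bijective, and $T$ maps the box $\{|\varphi_e|\le\omega_e\}$ of $H$ onto that of $G$. A linear bijection between boxes permutes their axes. Thus there is a bijection $\tau:E_H\to E_G$ with $T(\omega_e\delta_e)=\pm\omega_{\tau e}\delta_{\tau e}$, and therefore
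$$\omega_e\,P\partial e=\pm\,\omega_{\tau e}\,\partial(\tau e).\tag{5.1}$$
It suffices to show that $P$ maps unit vectors to unit vectors, since (5.1) then says that it preserves edges and weights. This is clear if there are no new facilities.

Otherwise $|A|\ge3$ by Lemma 3.1(a). Add all missing edges between fixed facilities to obtain graphs $\hat H$ and $\hat G$. Both are 3-connected by the same lemma. By (5.1) and (2.1a), $P$ maps the lines $\mathbb R\partial e$ of $\hat H$ bijectively onto those of $\hat G$. Cycles are the minimal edge sets whose vectors $\partial e$ are linearly dependent. So this bijection preserves cycles in both directions and is induced by a graph isomorphism $\sigma:\hat H\to\hat G$.

The map $\sigma$ sends every two-element subset of $A$ to itself. As $|A|\ge3$, it fixes $A$ pointwise. Lemma 3.2, applied in $G$ to $p_v:=P\delta_{\sigma^{-1}(v)}$, gives $P\delta_u=\delta_{\sigma(u)}$ for all $u$. □

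**5.2. A Scenario without Affine Relations.**

**Theorem 5.2.** *If $G$ is irreducible, then $(\delta_v)_{v\in F}$ is the only optimal placement in the simplex scenario of some polyhedral norm.*

*Proof.* We may assume that $V\ne\emptyset$. Edges between fixed facilities only add a constant to the objective, so we may also assume that $G$ is connected.

Let $\mathcal B$ be the polytope of $E\times E$ matrices $T$ satisfying (2.1c). It is a product of cross-polytopes, one for each row, and $\mathrm{Id}$ is a vertex. Let $\mathcal L$ be the affine space of those $T$ for which some $P$ satisfies (2.1a) and (2.1b). By Theorem 3.3, $\mathcal B\cap\mathcal L=\{\mathrm{Id}\}$.

The cone generated by $\mathcal B-\mathrm{Id}$ is pointed and polyhedral, and it meets the subspace $\mathcal L-\mathrm{Id}$ only in $0$. Separating a compact base of the cone from the subspace gives a functional
$$T\mapsto\sum_e\omega_e\langle c_e,T\delta_e\rangle$$
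that is constant on $\mathcal L$ and has $\mathrm{Id}$ as its only maximizer on $\mathcal B$.

Adding an element of $\ker\partial$ to a column of $T$ preserves $\mathcal L$. Hence $c_e=\partial^{\top}h_e$ for some $h_e\in\mathbb R^F$. Uniqueness of the maximizer in row $f$ means that
$$d_f:=\langle h_f,\partial f\rangle>0,\qquad|\langle h_e,\partial f\rangle|<d_f\quad(e\ne f).\tag{5.2}$$
Since $G$ is connected, the range of $\partial$ is $X_0$. So every $P$ satisfying (2.1a) has a $T$ satisfying (2.1b), and
$$\sum_e\omega_e\langle h_e,P\partial e\rangle=\sum_e\omega_ed_e.\tag{5.3}$$

Give $X_0$ the norm with unit ball $\operatorname{conv}\{\pm\partial f/d_f\mid f\in E\}$, a norm of Arens–Eells type [1]. By (5.2), $\langle h_e,z\rangle\le\|z\|$, with equality exactly when $z$ is a nonnegative multiple of $\partial e$. By (5.3), every placement $P$ costs at least $\sum_e\omega_ed_e$. Equality holds exactly when each $P\partial e$ is a nonnegative multiple of $\partial e$. By Lemma 3.2, this means $P=\mathrm{Id}$. □

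*Proof of Theorem 1.4.* The quotients of $G$ by maximal safe partitions are irreducible and equivalent to $G$. By Theorem 5.1 they are isomorphic, which defines $G^*$. Together with § 2.2, this proves (a).

The first statement of (b) follows in the same way. The second follows because $H^*$ is a quotient of $H$.

For (c), apply Theorem 5.2 to $G^*$, and let $(P,T)$ be a transfer from $G^*$ to $G$. If $x$ is optimal for $G$, then $xP$ is optimal for $G^*$. The points of $xP$ therefore affinely span $X$, and they are affine combinations of the points of $x$. □

**5.3. Former Results: Cores and Sparsifiers.** The closest model for Theorem 1.4 is the theory of cores of valued structures by Carbonnel, Romero and Živný [2]. They compare two instances over all cost functions by Farkas' lemma, prove that cores are unique, and obtain a weighting that certifies a core. We have followed this outline. Their certificates are probability distributions over maps of the node set, and any non-surjective map in the support gives a reduction directly. A transfer is a signed linear map and need not be such a mixture, as Example 4.2 shows. This is why Theorem 3.3 is needed.

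Grohe, Kersting, Mladenov and Selman [9] reduce linear programs by averaging over equitable partitions. Condition (1.1) with zero flows is a condition of that kind. Linear maps that never increase the cost are also used by Shekhovtsov [16] to fix variables in discrete energy minimization.

If only $X=\mathbb R$ is admitted, equivalent networks are the mimicking networks of Hagerup et al. [10]. There the analogue of Theorem 1.4(b) is false. A star with three unit edges to fixed facilities has the same optimal values on the line as a triangle with weights $1/2$, but no quotient of the star without new facilities does.

## 6. Other Classes of Distances

Definition 1.1 makes sense for any class of scenarios. The test becomes hard for one natural smaller class and for one natural larger class.

**Theorem 6.1.** *For integer weights written in binary, deciding whether a given compatible partition is safe is*

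(a) *coNP-hard if $X$ is the plane with the $\ell_1$-norm, even for $|V|=2$;*

(b) *NP-hard if $X$ ranges over all metric spaces, with safety understood as equality of the infimal costs of $G$ and $G/\mathcal W$.*

*Proof.* We reduce from PARTITION and from 3-colourability, which are NP-complete [12].

(a) Let $n_1,\dots,n_k$ be positive integers with sum $N$. Take $V=\{u,v\}$ and $A=\{a_1,\dots,a_k,a',a''\}$. Put $\omega_{ua_i}=\omega_{va_i}=2n_i$ and $\omega_{ua'}=\omega_{va''}=1$, with no other edges. We ask whether $u$ and $v$ may be identified.

Suppose the $n_i$ split into two halves of equal sum. Put one half and $a'$ at one point, and the other half and $a''$ at a second point. The only optimal placement puts $u$ at the first point and $v$ at the second.

Suppose there is no such split. In each coordinate, take a median of the $x_{a_i}$ with weights $2n_i$. The weight strictly on either side of it is at most $N-1$. It remains a median when one more point of weight $1$ is added, so it is optimal for both $u$ and $v$.

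(b) Let $\Gamma$ be a graph with $n$ nodes and $m$ edges, and put $M:=2m+1$. For each node $j$, take three new facilities $W_j=\{j\}\times\{1,2,3\}$ and three fixed facilities, and join these two triples by all nine edges, each of weight $M$. For each edge $jk$ of $\Gamma$, join $(j,c)$ to $(k,c')$ with weight $1$ whenever $c\ne c'$. The partition consists of the sets $W_j$ and singletons.

Let $\chi$ be a proper 3-colouring and $x$ any placement. For a permutation $\rho$ of the colours, move each $W_j$ to the location of $(j,\rho\chi(j))$. The average cost over the six permutations equals the cost of $x$. So the partition is safe.

Conversely, take the node set of the network as the space, with distance $1$ between adjacent nodes and $2$ between other distinct nodes. Placing each node at itself costs $9Mn+6m$. If $W_j$ is put at a single point, its edges of weight $M$ cost $9M$ when that point belongs to $W_j$, and at least $12M$ otherwise. Since $3M>6m$, safety gives a placement of cost at most $9Mn+6m$ with each $W_j$ at some $(j,c_j)$. An edge $jk$ of $\Gamma$ then contributes $6$ if $c_j\ne c_k$ and $12$ otherwise. So $(c_j)$ is a proper colouring. □

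**6.1. Conclusions.** For unconstrained problems with positive weights and one norm, Theorems 1.3 and 1.4 determine all coincidences that are valid independently of the norm and the fixed locations. They also show that these coincidences give the best possible reduction. A particular norm or particular locations may allow further coincidences; see [3] for the $\ell_1$-norm. Negative weights, which [7] treats by a sufficient condition, and locational constraints are not covered. The linear programs of § 2.2 are much larger than a maximum flow problem, so it is natural to apply the flow test first. By Theorem 1.4(a), doing so does not change the final network.
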